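\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Deciding the winner of LCTR on plane partitions\\ in time nearly linear in the surface area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlieb, Krnc and Muršič solved the impartial games LCTR and Downright on a partition of $n$ in $O(\log n)$ time units. They asked for a fast algorithm in higher dimensions, where zero values no longer propagate along diagonals. We show that in dimension three a modified propagation rule holds, with a number of exceptions that is at most linear in the surface area of the diagram.

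This lets us decide the winner of LCTR, under normal or misère play, on any plane partition of surface area $2s$ in $O(s\log s)$ time units. Inside a cube of side $\ell$ this is $O(\ell^2\log\ell)$, improving on the $O(\ell^3)$ of dynamic programming. In every fixed dimension $d\ge3$, an algorithm given the array of parts must read $\Omega(\ell^{d-1})$ of them in the worst case, so our bound is optimal up to the logarithm. The algorithm determines whether the Sprague-Grundy value is zero; it does not distinguish the nonzero values.
\end{abstract}

\section{Introduction and background}

The winner of a finite impartial game can always be found by labelling all its positions as winning or losing. For a game played on the boxes of a diagram, this takes time proportional to the volume. Doing better requires some structure in the set of losing positions.

In LCTR, introduced by Ilić in 2019, two players alternately delete the left column or the top row of a Young diagram. Dynamic programming gives the Sprague-Grundy value of a partition of $n$ in $O(n)$ time units \cite{GIK}. Gottlieb, Krnc and Muršič \cite{GKM} reduced this to $O(\log r)\le O(\log n)$, where $r$ is the number of parts, both for LCTR and for Downright, a game that encodes misère LCTR. Their proof rests on a mirroring strategy, which makes the values constant along diagonals away from the boundary. They later reduced the impartial pawn and knight to Downright \cite{chess}. All of these games have two moves.

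In \cite{GKM} they also defined LCTR in dimension $d$, observed that zero values do not propagate there, and asked whether a fast algorithm exists nonetheless. We know of no earlier algorithm for $d=3$ that improves on dynamic programming. The closest work is that of Parfenov and Vyalyi \cite{PV} on the \emph{cone game}, a special case of three-dimensional Downright. They note that it can be solved in polynomial time by computing all intermediate values, and prove that its succinct version is PP-hard.

In this paper we determine the worst-case complexity of deciding the winner for $d=3$, up to a logarithmic factor. On a plane partition of surface area $2s$, the winner of LCTR, misère LCTR and Downright can be found in $O(s\log s)$ time units (Theorem~\ref{thm:main}). This is $O(\ell^2\log\ell)$ for diagrams in a cube of side $\ell$, and $O(n^{2/3}\log^3 n)$ for almost all plane partitions of $n$. Conversely, for every fixed $d\ge3$, even a randomized algorithm must read $\Omega(\ell^{d-1})$ entries of the array of parts (Theorem~\ref{thm:lower}). For this form of input, therefore, no polylogarithmic algorithm exists beyond dimension two. Unlike the algorithm of \cite{GKM}, ours gives the winner and not the full Sprague-Grundy value, and it gains nothing on thin diagrams whose area is comparable to their volume.

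Two general ideas are borrowed. Holroyd, Marcovici and Martin \cite{HMM} viewed the losing positions on two consecutive levels of $\Z^3$ as a hard-core configuration on the hexagonal lattice, and we follow the walls between its even and odd phases. Updating a moving structure only at scheduled events is the principle of kinetic data structures \cite{BGH}.

Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:prop} we prove the propagation rule, and in Section~\ref{sec:walls} we describe how the walls move. Section~\ref{sec:complexity} gives the algorithm and the lower bounds, and Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We assume familiarity with $\PP$-positions, $\NN$-positions and Sprague-Grundy values; see \cite{Siegel}. Play is normal unless stated otherwise.

\subsection{Young diagrams in dimension $d$}

Let $\N=\{0,1,\dots\}$, let $e_1,\dots,e_d$ be the unit vectors, and order $\Z^d$ coordinatewise. The \emph{level} of a point $x$ is $|x|=x_1+\dots+x_d$. Its \emph{options} are the points $x+e_i$ and its \emph{predecessors} are the points $x-e_i$. We obtain $x^+$ from $x$ by replacing the negative coordinates by zero.

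A \emph{diagram} is a finite downward closed subset $I$ of $\N^d$. Its \emph{parts} are the numbers of its points on the lines parallel to $e_d$. Diagrams are partitions for $d=2$ and plane partitions for $d=3$. Let $s=s(I)$ be the number of pairs $(x,i)$ with $x\in I$ and $x+e_i\notin I$, and let $\partial I$ be the set of these points $x+e_i$. Thus $|\partial I|\le s$. Equivalently, $s$ is the total size of the $d$ coordinate projections of $I$, which is half of its surface area.

\subsection{LCTR and Downright}

In both games a token starts at the origin, and the players alternately move it to an option. In Downright, denoted by $\DD(I)$, the token must stay in $I$. In LCTR, denoted by $\LL(I)$, it may leave $I$, and the game then ends. The move $e_i$ deletes the first layer of the remaining diagram in direction $i$, so this is the multidimensional LCTR of \cite{GKM}.

Let $I^\circ$ be the diagram of those $x\in I$ all of whose options are in $I$. The first part of the next lemma is an instance of the truncation theorem of \cite{GKM}.

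\begin{lemma}\label{lem:reduce}
Let $I$ be a nonempty diagram.
\begin{enumerate}
\item $\LL(I)$ is a $\PP$-position under misère play if and only if $\DD(I)\in\PP$.
\item $\LL(I)\in\PP$ if and only if $I^\circ\ne\emptyset$ and $\DD(I^\circ)\in\PP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Forbidding moves to $\NN$-positions does not change the outcome of any remaining position. Under misère play, all points outside $I$ are $\NN$-positions. Under normal play, so are all points of $I\setminus I^\circ$, and every option of a point of $I^\circ$ lies in $I$. In each case the recursion that remains is that of Downright.
\end{proof}

\subsection{Complexity}

The input is an integer $\ell$ with $I\subseteq\{0,\dots,\ell-1\}^d$, together with the array of the $\ell^{d-1}$ parts, some of which may be zero. As in \cite{GKM}, reading an integer or performing a basic arithmetic operation takes one \emph{time unit}. So does a comparison or a memory access. We use balanced search trees, which support search, insertion, deletion, splitting and concatenation in logarithmic time \cite{Tarjan}.

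\section{Propagation of zeros}\label{sec:prop}

Until Section~\ref{sec:lower} we take $d=3$ and fix a nonempty diagram $I$. Whenever $i,j,k$ appear together, $\{i,j,k\}=\{1,2,3\}$. Put $\one=(1,1,1)$ and $\delta_i=e_j+e_k$.

We first extend the $\PP$-positions of $\DD(I)$ to all of $\Z^3$. Let $h$ be the least even integer exceeding all levels of points of $\partial I$. Since $|x|+3\le s$ for every $x\in I$, we have $h\le s$. On the levels $h$ and above, let $\Pi$ consist of the points of even level, and continue downwards by the rule
\begin{equation}\label{eq:rule}
x\in\Pi\iff x\notin\partial I\text{ and no option of $x$ is in }\Pi .
\end{equation}
Then \eqref{eq:rule} holds on all of $\Z^3$, and $\Pi\cap I$ is the set of $\PP$-positions of $\DD(I)$. By downward induction on the level,
\begin{equation}\label{eq:pure}
\text{if no $z\in\partial I$ satisfies $x\le z$, then $x\in\Pi$ exactly when $|x|$ is even.}
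\end{equation}

In two dimensions, a zero at $x$ forces a zero at $x-e_1-e_2$. In three dimensions the forced zero may be displaced by the third move.

\begin{lemma}\label{lem:mirror}
If $x\in\Pi$ and $x-\delta_i\notin\partial I$, then exactly one of $x-\delta_i$ and $x-\delta_i+e_i$ is in $\Pi$. The map $\mu_i$ sending $x$ to this point is injective.
\end{lemma}

\begin{proof}
The options of $x-\delta_i$ are $x-e_j$, $x-e_k$ and $x-\delta_i+e_i$. The first two are predecessors of $x$ and so are not in $\Pi$. Now \eqref{eq:rule} gives the first claim. The two possible preimages of a point differ by $e_i$, so they are not both in $\Pi$.
\end{proof}

Call $x\in\Pi$ an \emph{$i$-birth} if neither $x+\delta_i$ nor $x+\delta_i-e_i$ is in $\Pi$. These are the zeros that $\mu_i$ does not account for. Let $b_i(t)$ be the number of $i$-births of level at least $t$. Let $w(t)$ be the number of moves from level $t$ to level $t+1$ with neither end in $\Pi$.

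\begin{theorem}\label{thm:births}
For every $i$ and every $t\le h$ we have $b_i(t)+w(t)/3\le s$.
\end{theorem}

\begin{proof}
By \eqref{eq:pure}, on the levels $t$ and above, $\Pi$ differs from the set of points of even level in finitely many places. Repeat these differences, and $\partial I$, periodically under the lattice $\{Mv:v\in\Z^3,\ |v|=0\}$, and pass to the quotient. For large $M$ the copies are far apart, so \eqref{eq:rule} still holds on these levels, and $b_i(t)$ and $w(t)$ are unchanged. Each level now has $M^2$ points.

Let $\Sigma$ be the part of $\Pi$ on the levels $t,\dots,h+1$, and let $m$ be the number of its points on the levels $t$ and $t+1$. After removing at most $s+m$ points from its domain, $\mu_i$ maps $\Sigma$ injectively into itself. The image misses the $i$-births. It also misses the $M^2$ points of level $h$, none of which is a birth. Hence $M^2+b_i(t)\le s+m$. Counting the moves from level $t$ to level $t+1$ gives $3M^2=3m+w(t)$, and the claim follows.
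\end{proof}

\section{Walls}\label{sec:walls}

We now describe two consecutive levels by a graph. Apart from local events, which will be charged to births, this graph moves in a predictable way as the level decreases.

\subsection{The wall graph}

A \emph{marking} of the levels $t+1$ and $t+2$ is a set of their points, no two of which differ by a move. It is \emph{tight} if every unmarked point of level $t+1$ has a marked option and every unmarked point of level $t+2$ has a marked predecessor.

For a set $S$ of points of level $t+2$, let $K(S)$ be the set of points of level $t+1$ with no option in $S$. Let $\overline S\supseteq S$ be the set of points of level $t+2$ with no predecessor in $K(S)$. Then $\overline S\cup K(S)$ is a tight marking, which we say is \emph{generated} by $S$.

A point $y$ of level $t$ has three \emph{lower points} $y+e_i$ and three \emph{upper points} $y+\delta_i$. Given a marking, we say that $y$ has the \emph{half-edge} $(j,k)$ if $y+e_j$ and $y+\delta_k$ are unmarked. The same two points give $y+e_j-e_k$ the half-edge $(k,j)$, and the two halves form an edge. These edges and their ends form the \emph{wall graph}. All wall graphs in this paper are finite.

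If a lower point and an upper point of $y$ are both marked, they are $y+e_i$ and $y+\delta_i$ for the same $i$. So either all lower points or all upper points are marked, and $y$ is not a vertex, or $y$ is of one of the \emph{kinds} in Table~\ref{tab:kinds}. We omit the subscript of a kind when it does not matter.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l}
kind of $y$ & marked points, minus $y$ & half-edges, by type\\ \hline\hline
$Z_i$ & $e_i,\ \delta_i$ & type $i$: $(j,k),(k,j)$\\
$L_i$ & $e_j,\ e_k$ & type $i$: $(i,j),(i,k)$\\
$R_i$ & $\delta_j,\ \delta_k$ & type $i$: $(j,i),(k,i)$\\
$X_i$ & $e_i$ & type $j$: $(k,i),(j,k)$;\quad type $k$: $(j,i),(k,j)$\\
$Y_i$ & $\delta_i$ & type $j$: $(i,k),(k,j)$;\quad type $k$: $(i,j),(j,k)$\\
$T$ & none & type $i$: $(j,k),(k,j)$, for each $i$
\end{tabular}
\caption{The vertices of a wall graph.}\label{tab:kinds}
\end{table}

The \emph{types} in the table follow one rule. Of the two points $y+e_i$ and $y+\delta_i$, if only the first is marked then the half-edge $(j,k)$ has type $j$, and if only the second is marked then it has type $k$. Otherwise it has type $i$. An edge whose halves have different types is a \emph{bend}. All these notions are invariant under permutations of the coordinates.

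For the rest of this section, $G$ is the wall graph of a tight marking.

\begin{lemma}\label{lem:edge}
If a half-edge $(j,k)$ of type $i$ is at a vertex not of kind $Z$, then it leads to a vertex of kind $Z_i$. Every bend has exactly one end of kind $Z$.
\end{lemma}

\begin{proof}
Let the edge join $y$ to $y'=y+e_j-e_k$. The unmarked point $y+e_j$ has a marked option, which is $y+\delta_i$ or $y'+\delta_i$. The unmarked point $y+\delta_k$ has a marked predecessor, which is $y+e_i$ or $y'+e_i$. Thus if neither $y+e_i$ nor $y+\delta_i$ is marked, then $y'$ is of kind $Z_i$. This is the first claim.

If neither end is of kind $Z_i$, then of these four points only the lower one is marked at one end, and only the upper one at the other end. The rule then gives both halves the same type. It also does so when both ends are of kind $Z_i$.
\end{proof}

A bend therefore joins a vertex $y$ of kind $Z_i$ to $y'=y+e_j-e_k$, for some ordering $(i,j,k)$. It is \emph{high} if the half at $y'$ has type $j$, so that $y'$ is of kind $R_j$ or $Y_i$. It is \emph{low} if that half has type $k$, so that $y'$ is of kind $L_k$ or $X_i$. We denote these bends by $\mathrm{high}(y;i,j,k)$ and $\mathrm{low}(y;i,j,k)$.

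\subsection{Fronts and crossings}

A \emph{pass} is a pair $(y,i)$ such that $y$ has half-edges of type $i$; there are then exactly two. Join the passes by the edges that are not bends, and call the components \emph{fronts}.

Consider a front of type $3$. Each of its passes has a \emph{left} half-edge, along which $y_1-y_2$ decreases, and a \emph{right} half-edge, along which it increases:
\begin{equation}\label{eq:passes}
\begin{array}{c|cccccccc}
 & Z_3 & L_3 & R_3 & X_1 & X_2 & Y_1 & Y_2 & T\\ \hline
\text{left} & (2,1)&(3,1)&(2,3)&(2,1)&(3,1)&(2,3)&(2,1)&(2,1)\\
\text{right} & (1,2)&(3,2)&(1,3)&(3,2)&(1,2)&(1,2)&(1,3)&(1,2)
\end{array}
\end{equation}
So the front is a path with a bend attached at each end. We orient the other fronts by permuting the coordinates cyclically. Exchanging the coordinates $1$ and $2$ exchanges left and right in \eqref{eq:passes}.

A \emph{crossing of direction $k$} is a pair of passes $(y,i)$ and $(y,j)$ at one vertex, which is then of kind $X_k$, $Y_k$ or $T$. Its \emph{label} is $\kappa_k(y)$, where
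\[
\kappa_1(y)=y_2-y_3,\qquad \kappa_2(y)=y_3-y_1,\qquad \kappa_3(y)=y_1-y_2 .
\]

\begin{lemma}\label{lem:labels}
Suppose that the pass $(y,3)$ belongs to a crossing of direction $2$. Then $\kappa_2$ is larger than $\kappa_2(y)$ at all passes to its left on its front, and smaller at all passes to its right.
\end{lemma}

\begin{proof}
The steps $(1,2)$, $(1,3)$ and $(3,2)$ to the right change $-\kappa_2$ by $1$, $2$ and $-1$. By \eqref{eq:passes}, two steps $(3,2)$ are never consecutive, so every sequence of consecutive steps has total at least $-1$.

The vertex $y$ is of kind $X_2$, $Y_2$ or $T$. On either side of it, the nearest step contributes $2$ or $1$. In the second case its other end is of kind $Z_3$ by Lemma~\ref{lem:edge}, so the step beyond it, if there is one, also contributes $1$. Hence every nonempty sequence of consecutive steps that starts or ends at $y$ has positive total.
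\end{proof}

By symmetry there is such a statement for every type and direction. In particular, a pass at $y$ belongs to a crossing of direction $k$ if and only if $\kappa_k(y)$ is the label of a crossing of direction $k$ on its front.

\subsection{Descending one level}

Let $Q$ be the set of marked points of level $t+1$, and put $Q'=K(Q)$. Thus $y\in Q'$ exactly when no lower point of $y$ is marked. Let $G^+$ be the wall graph of the marking $Q\cup Q'$, which need not be tight. Let $G'$ be the wall graph of the tight marking $\overline Q\cup Q'$. Both graphs have their vertices on level $t-1$.

Call a vertex of $G$ \emph{critical} if it is of kind $L$ and lies on two bends, or is of kind $X$ and lies on at least one bend. By Lemma~\ref{lem:edge} and Table~\ref{tab:kinds}, a vertex $y$ is critical if and only if, for some $i$,
\begin{equation}\label{eq:critical}
\text{$y$ is of kind $L$ or $X$ and has half-edges $(i,j)$, $(i,k)$, both leading to kind $Z$.}
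\end{equation}

\begin{lemma}\label{lem:critical}
The points of $\overline Q\setminus Q$ are exactly the points $y+e_i$ for which \eqref{eq:critical} holds.
\end{lemma}

\begin{proof}
An unmarked point $x$ of level $t+1$ is in $\overline Q$ exactly when each of its predecessors has a marked lower point. If \eqref{eq:critical} holds, the predecessors of $y+e_i$ are $y$ and the two vertices of kind $Z$, so this condition is met.

Conversely, let $x\in\overline Q\setminus Q$. By tightness $x$ has a marked option $x+e_i$. This is an upper point of both $x-e_j$ and $x-e_k$, which are therefore of kinds $Z_k$ and $Z_j$. They are joined to $y=x-e_i$ through its half-edges $(i,j)$ and $(i,k)$. Since $y$ has these half-edges and a marked lower point, it is of kind $L$ or $X$.
\end{proof}

\begin{lemma}\label{lem:children}
Each of the following rules produces a pass of $G^+$, and every pass of $G^+$ is produced exactly once.
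\begin{enumerate}
\item A pass $(y,i)$ at a vertex of kind $Z$ produces $(y-e_i,i)$, of kind $L$, $X$ or $T$.
\item A pass $(y,i)$ at a vertex of kind $R$, $Y$ or $T$ produces $(y-e_i,i)$, of kind $Z_i$.
\item A pass $(y,i)$ at a vertex of kind $X_k$ produces $(y-e_k,i)$, of kind $Y_k$.
\item An edge from a vertex $y$ of kind $Z_i$ to $y+e_j-e_k$ produces $(y-e_k,i)$, of kind $R_i$, if it is a low bend or both its ends are of kind $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ have level $t-1$ and put $v=z+\one$. The upper points of $z$ are the predecessors of $v$. The lower points of $z+e_i$ are $z+2e_i$, $z+\delta_j$ and $z+\delta_k$, and $v=(z+e_i)+\delta_i$ is one of its upper points.

Suppose that $v$ is marked. Then no upper point of $z$ is marked. So $z+e_i\notin Q'$ if and only if $z+2e_i$ is marked, that is, if and only if $z+e_i$ is of kind $Z_i$. By Table~\ref{tab:kinds}, $z$ has a pass of type $i$ in exactly this case. This is rule 1.

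Suppose that $v$ is unmarked. By tightness some upper point of $z$ is marked, and if all three are, then $z$ is not a vertex.

The point $z+\delta_i$ is the only marked one precisely when $y=z+e_i$ has $y+e_j$, $y+e_k$ and $y+\delta_i$ unmarked. If $y+e_i$ is unmarked too, then $y$ is of kind $R_i$, $Y_j$, $Y_k$ or $T$ and lies in $Q'$, so $z$ is of kind $Z_i$. Otherwise $y$ is of kind $X_i$, and $z$ is of kind $Y_i$. These are rules 2 and 3.

Finally, $z+\delta_j$ and $z+\delta_k$ are the only marked ones precisely when $z+e_j$ and $z+e_k$ are joined by an edge and both have their lower point in direction $e_i$ marked. Then $z$ is of kind $R_i$. By Lemma~\ref{lem:edge}, these are the edges of rule 4.
\end{proof}

We call the produced pass a \emph{child} of $(y,i)$, and $(y,i)$ its \emph{parent}. In rule 4, if both ends are of kind $Z$, the left one is the parent. The parents of the passes at $z$ lie at options of $z$. They are within distance $2$ of one another in $G$: if they are at different vertices $z+e_i$ and $z+e_j$, then rule 1 applies, and both are adjacent to $z+e_i+e_j-e_k$.

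Call a vertex of $G$, or a pass at that vertex, \emph{calm} if neither the vertex nor any of its neighbours is critical.

\begin{lemma}\label{lem:transport}
The graph $G^+$ has the following properties.
\begin{enumerate}
\item[(a)] The children of a subpath of a front with calm passes form a subpath of a front of $G^+$, possibly empty, and keep their left-to-right order.
\item[(b)] Every crossing of $G$ is succeeded by a crossing of $G^+$ with the same direction and label. At a vertex of kind $X$, the successor consists of the children of the two passes. At a vertex of kind $Y$ or $T$, it consists of children of their neighbours on the same two fronts. Every crossing of $G^+$ that contains a child of a calm pass succeeds exactly one crossing of $G$.
\item[(c)] A bend with calm ends is succeeded by a bend joining the children of the same two fronts, according to the rules
\[
\mathrm{high}(y;i,j,k)\mapsto\mathrm{low}(y-e_k;j,k,i),\qquad
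\mathrm{low}(y;i,j,k)\mapsto\mathrm{high}(y+e_j-\delta_j;k,i,j).
\]
Two applications of these rules translate a bend between the types $i$ and $j$ by $-\delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be calm and of kind $Z_3$, and let $y'=y+e_1-e_2$ be its right neighbour. We claim that
\begin{equation}\label{eq:claim}
y+e_1-e_3\text{ is of kind }Z_1\iff y'\text{ is of kind }Y_2\text{ or }T.
\end{equation}
Note that $y+e_1-e_3=y'+e_2-e_3$. If $y'$ is of kind $Y_2$ or $T$, then its half-edge $(2,3)$ has type $1$, and Lemma~\ref{lem:edge} applies. Conversely, if the left side holds, then $y'$ has half-edges $(2,1)$ and $(2,3)$, both leading to kind $Z$. Its kind is thus $L_2$, $X_1$, $X_3$, $Y_2$ or $T$, and the first three would make it critical.

By \eqref{eq:claim}, rule 1 and \eqref{eq:passes}, the right half-edge of the child $(y-e_3,3)$ leads to $y'-e_3$ if $y'$ is of kind $Y_2$ or $T$, and to $y-e_2$ otherwise. The symmetric statement holds on the left. We go through the kinds of $y'$, of which $X_3$ is excluded as critical.
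\begin{description}
\item[$Y_2$ or $T$.] The pass $(y'-e_3,3)$ is the child of $(y',3)$.
\item[$X_1$.] The pass $(y-e_2,3)=(y'-e_1,3)$, of kind $Y_1$, is the child of $(y',3)$.
\item[$Z_3$.] The vertex $y-e_2$ is of kind $R_3$ by rule 4. Its right half-edge leads to the child $(y'-e_3,3)$ of $(y',3)$, whose left half-edge is $(3,1)$.
\item[$R_1$ or $Y_3$.] The edge $yy'$ is a high bend. The vertex $y-e_2=y'-e_1$ is of kind $Z_1$ and carries the child of $(y',1)$. This gives the first rule of (c).
\item[$L_2$.] The edge $yy'$ is a low bend. The other edge at $y'$ is not a bend, so it leads to a pass $(y'',2)$ of kind $R_2$ or $Y_1$, where $y''=y'+e_2-e_3$. The vertex $y-e_2$ is of kind $R_3$. Its right half-edge leads to $y''-e_2=y+e_1-\delta_1$, which is of kind $Z_2$ and carries the child of $(y'',2)$. This gives the second rule of (c).
\end{description}
The last sentence of (c) follows by composing the two rules.

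By Lemma~\ref{lem:edge} and symmetry, the first three cases prove (a) across every step $(1,2)$. Up to symmetry, it remains to consider a step $(1,3)$ from a vertex $y$ of kind $R_3$ or $Y_2$ to $y'=y+e_1-e_3$, of kind $X_2$ or $L_3$. The child of $(y,3)$ is of kind $Z_3$, and its right half-edge leads to $y'-e_2$. If $y'$ is of kind $X_2$, this vertex carries the child of $(y',3)$. If $y'$ is of kind $L_3$, then $(y',3)$ has no child. The next pass of the front, if there is one, is at $y'+e_3-e_2$ and is of kind $R_3$ or $Y_1$, so its child is at $y'-e_2$. This proves (a).

For (b), a crossing at a vertex $y$ of kind $X_k$ is succeeded by the crossing at $y-e_k$, and all crossings at vertices of kind $Y$ in $G^+$ arise in this way. Now take a crossing of direction $k$ at a vertex $y$ of kind $Y_k$ or $T$. By Lemma~\ref{lem:edge}, the half-edges $(k,i)$ and $(k,j)$ lead along its two fronts to vertices of kind $Z$. Their children under rule 1 cross at $y+e_k-\delta_k$. In both cases $\kappa_k$ is unchanged. The last assertion of (b), for vertices of kind $X$ or $T$ in $G^+$, is \eqref{eq:claim}.
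\end{proof}

\section{The complexity of LCTR and Downright}\label{sec:complexity}

Let $G_t$ be the wall graph of the tight marking generated by the points of $\Pi$ of level $t+2$. It is finite by \eqref{eq:pure}, and $G_{h-2}$ is empty. We shall maintain $G_t$ as $t$ decreases from $h-2$ to $-1$. By Lemma~\ref{lem:transport}, an undisturbed front keeps its labels while its ends move along straight lines, so it needs no attention.

\subsection{The vertices that need attention}

The kind of a point $y$ in $G_t$ depends only on the restriction of $\Pi$ to
\begin{equation}\label{eq:range}
\{x:\ |x|=t+2,\quad y-\one\le x\le y+2\cdot\one\}.
\end{equation}
Let $U=\{y\in\Z^3: y+2\cdot\one\in\N^3\setminus I\}$. This set is upward closed. If $y\notin U$, then no point $x\le y+2\cdot\one$ is in $\partial I$. Call a vertex of $G_t$ \emph{hot} if it is critical or lies in $U$.

\begin{lemma}\label{lem:hot}
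The graphs $G_t$ with $t\ge-1$ have $O(s)$ hot vertices in total. Their vertices in $U$ can be listed, with their kinds, in $O(s\log s)$ time units.
\end{lemma}

\begin{proof}
Let $y\notin U$ be critical, say with $i=1$ in \eqref{eq:critical}, and put $x=y-e_2$. At points below $y+2\cdot\one$, the marked set $Q$ of level $t+1$ agrees with $\Pi$. So by Lemma~\ref{lem:critical}, neither $x+\delta_3=y+e_1$ nor any of its predecessors is in $\Pi$. These predecessors include $x+e_1$ and $x+e_2$. The vertex $x+e_1$ is of kind $Z_3$, so $x+e_1+e_3\in\Pi$, and hence $x+e_3\notin\Pi$. Therefore $x\in\Pi$, and $x$ is a $3$-birth. Every critical vertex outside $U$ is thus an option of a birth, and Theorem~\ref{thm:births} bounds their number by $9s$.

Next let $B=\{x\in\N^3\setminus I:(x-4\cdot\one)^+\in I\}$. A line parallel to $\one$ contains at most four points of $B$. If it contains one, then its lowest point $b$ in $\N^3$ has a zero coordinate and satisfies $(b-4\cdot\one)^+\in I$. There are at most $25s$ such points $b$, so $|B|\le100s$. The set $B$ meets each line parallel to $e_3$ in an interval determined by two parts of $I$, so it can be listed in $O(s)$ time units.

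The set $V=\{x:x+3\cdot\one\in\N^3\setminus I\}$ is upward closed. If $x\in V$ lies below a point of $\partial I$, then $x+3\cdot\one\in B$. We evaluate \eqref{eq:rule} at these $O(s)$ points in order of decreasing level, storing the results in a search tree. The rest of $\Pi\cap V$ is given by \eqref{eq:pure}.

If $y\in U$ is a vertex of $G_t$, then by \eqref{eq:pure} some point of \eqref{eq:range} lies below a point of $\partial I$. Hence $y+2\cdot\one\in B$, which leaves $O(s)$ candidates for $y$. For each of them the set \eqref{eq:range} is contained in $V$, so its kind can be looked up.
\end{proof}

\begin{lemma}\label{lem:far}
Let $G=G_t$. Outside $U$, the graphs $G_{t-1}$ and $G'$ have the same vertices, with the same kinds. If a vertex $z$ of $G^+$ has a pass whose parent is at distance at least $4$ from all hot vertices of $G$, then $z$ has the same kind in $G_{t-1}$ as in $G^+$.
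\end{lemma}

\begin{proof}
The markings behind $G_{t-1}$ and $G'$ are generated by $Q\setminus\partial I$ and by $Q$. The first claim thus follows from \eqref{eq:range}.

For the second, $z\notin U$ because $U$ is upward closed. It suffices to show that no upper point $z+\delta_i$ is in $\overline Q\setminus Q$. Suppose that one is. By Lemma~\ref{lem:critical}, its predecessors $z+e_j$ and $z+e_k$ are within distance $1$ of a critical vertex. The given parent must then be at $z+e_i$. As $z+\delta_i\notin Q$, the proof of Lemma~\ref{lem:children} shows that this happens only under rule 1. Since $z+e_j\notin Q'$, the vertex $z+e_j$ also carries a parent of a pass at $z$. The given parent is therefore within distance $3$ of a critical vertex, a contradiction.
\end{proof}

\subsection{Time complexity of deciding the winner}

We store each front in a \emph{record}. It contains the type, the two bends together with the level at which they were recorded, and pointers to the fronts beyond the bends. For each of the two possible directions, it also contains a balanced search tree of the labels of the crossings on the front. The two tree nodes of a crossing point to each other, every node points to its parent, and the roots point to the record.

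At a lower level, the same record stands for the front with the same labels whose bends have been moved by the rules of Lemma~\ref{lem:transport}(c). Their positions take $O(1)$ time units to compute. A \emph{handle} of a pass consists of its vertex, its kind and the record of its front.

\begin{lemma}\label{lem:operations}
If all trees have size $O(s)$, each of the following takes $O(\log s)$ time units.
\begin{enumerate}
\item Given a handle, find the handles of all passes at the same or an adjacent vertex.
\item Cut a subpath of a front at a given edge, or join two consecutive subpaths, where a subpath is stored as its end passes and its two trees.
\item Given a record, find the highest level, not above the current one, at which it stands for a front with a critical end, if there is one. We call this level its \emph{alarm}.
\end{enumerate}
\end{lemma}

\begin{proof}
The kind of a pass gives its half-edges and hence the adjacent vertices. The record shows whether a half-edge is part of a bend, and if so gives the next front. By Lemma~\ref{lem:labels}, two searches tell which crossings contain the next pass. Together with the half-edge of arrival, this determines its kind, by \eqref{eq:passes}. To reach another pass at the same vertex, find the label of the crossing, follow the pointer and climb to the root.

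By Lemma~\ref{lem:labels}, cutting or joining a subpath amounts to splitting or concatenating its two trees at known keys.

For the alarm, we count an end as critical when its own front witnesses this, which happens in two ways. An end pass may be of kind $X$: it is the end of a low bend that is not of kind $Z$, and one of its two values $\kappa_k$ is in the corresponding tree. Or the two end passes may coincide, and be the end not of kind $Z$ of two low bends. Every critical vertex is witnessed by some front in one of these ways.

On the levels of a fixed parity, an end runs through the points $y-m\delta_k$ with $m\ge0$. One of its two values $\kappa$ is constant and the other changes by $\pm1$ at each step. So the first condition needs a constant number of tree searches, and the second is a linear equation in $m$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $I$ be a nonempty plane partition of surface area $2s$. The winner of $\DD(I)$, and the winner of $\LL(I)$ under normal or misère play, can be determined in $O(s\log s)$ time units.
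\end{theorem}

\begin{proof}
The nonzero parts of $I^\circ$ can be computed in $O(s)$ time units, and $s(I^\circ)\le s$. By Lemma~\ref{lem:reduce} it suffices to treat $\DD(I)$. We first compute the list of Lemma~\ref{lem:hot}.

At level $t$ we hold records of all fronts of $G_t$, their alarms in a priority queue, and handles of all passes in $U$. At $t=h-2$ there is nothing to hold. The alarms equal to $t$ give the critical vertices, so we have handles at all hot vertices. Let $H_t$ be their number. We descend to level $t-1$ in four steps, in which \emph{distance} means distance in $G_t$ from the set of hot vertices.

\begin{enumerate}
\item \emph{Cut.} Find all passes at distance at most $10$. There are $O(H_t)$ of them, since the degrees are at most $6$. Sort them along their fronts, and cut these fronts into $O(H_t)$ pieces so that each pass found is a piece by itself.

\item \emph{Advance.} Replace each piece at distance at least $7$ by the path of its children. By Lemmas~\ref{lem:transport} and~\ref{lem:far}, this is a subpath of a front of $G_{t-1}$. Its ends are determined by a constant number of passes around the old ends, which we inspect before cutting. Its labels stay the same, except that a crossing next to a cut may be succeeded on the other side of the cut. In that case we move its tree node across. Then discard the pieces at distance at most $6$.

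\item \emph{Fill in.} We still lack the passes of $G_{t-1}$ that are not children of passes at distance at least $7$. Those in $U$ are on the precomputed list. By Lemma~\ref{lem:far}, each of the others is at a vertex $z$ of $G'$, hence of $G^+$, which has in $G^+$ a pass with a parent at distance at most $6$. All parents of passes at $z$ are then at distance at most $8$. Lemma~\ref{lem:children} gives the kind of $z$ in $G^+$, and Lemma~\ref{lem:critical} gives the upper points that become marked in $G'$. Add each missing pass as a piece, with new tree nodes for its crossings.

\item \emph{Join.} In a search tree keyed by coordinates, enter the added passes, the children of the passes at distances $7$ to $10$, the ends of all pieces, and the ends of the uncut fronts that shared a bend with a cut front. Use it to link the crossings that contain an added pass; the other pass of such a crossing is also added, or has its parent at distance at most $8$. Then join consecutive pieces and record the bends. Replace the alarms of the cut fronts by those of the resulting fronts, and store the handles of the passes in $U$, all of which were added in step 3.
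\end{enumerate}

A front that is not cut has all its vertices at distance greater than $10$. By Lemmas~\ref{lem:transport} and~\ref{lem:far}, its record describes a front of $G_{t-1}$, and the tree nodes to which its crossings point have been kept. Its alarm remains valid. So we now hold the required data at level $t-1$.

The descent uses $O(1+H_t+H_{t-1})$ operations on search trees. By Lemma~\ref{lem:hot} and $h\le s$, the total over all levels is $O(s)$. In particular all trees have size $O(s)$, and we reach level $-1$ in $O(s\log s)$ time units.

It remains to read off the answer. The origin is in $\Pi$ if and only if it is marked in the marking behind $G_{-1}$. Unmarked points are not in $\Pi$, so $G_{-1}$ has at most $w(0)\le3s$ edges by Theorem~\ref{thm:births}. We list its vertices and their kinds by walking along all fronts.

Put $x_m=m(e_1-e_2)$. Both $x_m$ and $x_{m+1}$ are lower points of $x_m-e_2$. If this point is not a vertex, then they are both marked or both unmarked. Find the least $m$ with $0\le m<h$ for which $x_m-e_2$ is a vertex. Its kind tells whether $x_m$, and therefore the origin, is marked. If there is no such $m$, then the origin is marked, because $x_h\in\Pi$ by \eqref{eq:pure}.
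\end{proof}

In the cone game of depth $m$ \cite{PV}, outcomes are prescribed arbitrarily at the points of $\N^3$ of level $m$, and one asks for the outcome at the origin.

\begin{corollary}
The winner of each game in Theorem~\ref{thm:main} can be determined
\begin{enumerate}
\item in $O(\ell^2\log\ell)$ time units if $I$ lies in a cube of side $\ell\ge2$;
\item in $O(n^{2/3}\log^3n)$ time units for all but a fraction $o(1)$ of the plane partitions of $n$.
\end{enumerate}
The cone game of depth $m\ge2$ can be evaluated in $O(m^2\log m)$ time units.
\end{corollary}

\begin{proof}
The first claim follows from $s\le3\ell^2$. Mutafchiev \cite{Mut} showed that the largest part of a uniformly random plane partition of $n$ is $O(n^{1/3}\log n)$ with probability tending to $1$. By symmetry the same holds in the other two directions, which gives the second claim. The cone game is Downright on the diagram consisting of all points of $\N^3$ of level below $m$ and the prescribed $\PP$-positions of level $m$.
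\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We return to general $d$. The repeating strategy in the next proof was used for $d=2$ in \cite{GIK}, on the partitions called quadrated there. For $d\ge3$, every departure from it can be punished.

\begin{theorem}\label{thm:lower}
Fix $d\ge3$ and one of the games Downright, LCTR and misère LCTR. Every randomized algorithm that determines the winner on all diagrams in a cube of side $\ell$, with error probability at most $1/3$, reads $\Omega(\ell^{d-1})$ parts in expectation on some diagram. This diagram has $n=\Theta(\ell^d)$ points, so the bound is also $\Omega(n^{1-1/d})$.
\end{theorem}

\begin{proof}
Assume $\ell\ge4$, and let $m$ be the largest even integer with $m\le\ell-2$. Let $A$ be the set of points of $\N^d$ of level $m$ with all coordinates even, so that $|A|=\Theta(\ell^{d-1})$. For $E\subseteq A$ put
\[
J_E=\{x\in\N^d:|x|<m\}\cup E,\qquad
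I_E=\{x\in\N^d:|x|\le m\}\cup\{x+e_i:x\in E,\ 1\le i\le d\}.
\]
We use one observation. As $d\ge3$, a point of even level with an odd coordinate has an option with at least three odd coordinates. Indeed, if it has exactly two odd coordinates, we increase an even one, and otherwise it has at least four.

We claim that $\DD(J_E)\in\PP$ if and only if $E=A$. The second player wins exactly when the token reaches $E$. If $E=A$, he achieves this by repeating each move of the first player. If $x\in A\setminus E$, the first player plays each $e_i$ exactly $x_i/2$ times, for as long as her moves are repeated. The last repetition would lead to $x$ and is illegal. Once the second player makes a different move, the token has two odd coordinates. From then on the first player always leaves at least three odd coordinates, so the token never reaches $A$. This proves the claim.

Next, $I_E^\circ=J_E$. To see this, note that a point of $I_E$ of level $m+1$ has exactly one odd coordinate, and decreasing that coordinate gives a point of $E$. Together with the observation, this shows that a point of level $m$ has all its options in $I_E$ exactly when it is in $E$.

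By Lemma~\ref{lem:reduce}, for each of the three games the winner on $J_E$ or on $I_E$ tells whether $E=A$. Each part of these diagrams depends on the membership in $E$ of at most one point. Fix $x\in A$. The algorithm behaves identically for $E=A$ and for $E=A\setminus\{x\}$ until it reads a part that depends on $x$. So for $E=A$ it reads such a part with probability at least $1/3$. Summing over $x$ gives at least $|A|/3$ reads in expectation.
\end{proof}

For $d=3$ these diagrams have $s=\Theta(\ell^2)$, so Theorem~\ref{thm:main} is optimal in the worst case up to the factor $\log s$. We close by noting that the bound of \cite{GKM} for $d=2$ cannot be lowered.

\begin{proposition}
Every deterministic algorithm that decides the winner of Downright or of LCTR on partitions with $r$ nonzero parts reads $\Omega(\log r)$ parts in the worst case.
\end{proposition}

\begin{proof}
Let $\lambda=(2^a,1^{r-a})$ with $2\le a\le r$. By \cite{GKM}, deleting the first row and column does not change the value of Downright if the result is nonempty. Here the result is a column of $a-1$ boxes, so $\DD(\lambda)\in\PP$ exactly when $a$ is even. Reading a part compares $a$ with its index, so the values of $a$ that reach a leaf of the decision tree form an interval. The binary decision tree therefore has at least $r-1$ leaves. For LCTR, apply Lemma~\ref{lem:reduce} to $(3^a,2^{r+1-a})^\circ=\lambda$.
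\end{proof}

\section{Open problems}\label{sec:open}

\paragraph{Nonzero values.}
Can the full Sprague-Grundy value on a plane partition be computed in time nearly linear in $s$? The value of $\DD(I)$ is $1$ exactly when $\DD(I\times\{0,1\})\in\PP$, so this leads to a thin case of dimension four.

\paragraph{Higher dimensions.}
For $d\ge4$, a zero at $x$ still forces a zero at $x-e_1-e_2$ or at one of its other options, but the argument for injectivity in Lemma~\ref{lem:mirror} fails. Is Theorem~\ref{thm:lower} nevertheless tight up to logarithmic factors?

\paragraph{Input by corners.}
A diagram with few maximal points may have a large surface area. Can the winner in dimension three be found in a number of time units that is polynomial in the number of maximal points?

\end{document}
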